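# Learning Trees Is Harder Than Learning Strings, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak learner must find some grammar for the target language. A strong learner must find the same grammar, and so the same parse trees, whatever examples it happens to see. We ask whether efficient weak learning of context-free grammars from positive data always implies efficient strong learning. For classes of grammars recognisable in polynomial time, we show that it does if and only if P = NP. The lower bound holds for every choice of canonical grammars. For unrestricted classes we obtain an unconditional separation: one example can suffice for the weak learner, while no computable amount of data suffices for any strong learner. With equivalence queries, in contrast, there is no gap.

## 1 Introduction

We determine when an algorithm that learns a language can be turned into one that learns its trees. Clark (2013) introduced strong learning from strings and proposed to approach it in two stages: first learn a weakly correct grammar, then compute a canonical form. He carried this out for the substitutable languages with finitely many primes. A general method for the second stage would turn every polynomial learning result into a strong one. We show that, for classes of grammars recognisable in polynomial time, such a method exists exactly when P = NP.

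A lower bound of this kind must overcome the freedom that the strong learner has. It chooses its own canonical grammars, so it is not enough to show that some particular normal form is hard to compute. It may also rely on a carefully chosen sample, which can carry coded advice. Our proof uses only the fact that its answer cannot change when more data arrive. Given an entire finite language, it must still return the small grammar that it would have returned on a small sample.

### 1.1 Strong learning

If resources are ignored, independence from the order of the data does not restrict identification in the limit (Gold, 1967; Blum and Blum, 1975). The issue is therefore efficiency.

Work since Clark (2013) has developed canonical grammars for further classes. These are based on the syntactic concept lattice (Clark, 2015), on local substitutability (Coste and Nicolas, 2019), on anchored probabilistic grammars (Clark and Fijalkow, 2020) and on primes relative to a finite monoid (Kuriyama, 2026). We know of no earlier result separating efficient weak learning from efficient strong learning when the canonical grammars may be chosen freely.

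### 1.2 Canonical forms and approximation

The general gap between deciding an equivalence and computing a canonical form was studied by Blass and Gurevich (1984) and Fortnow and Grochow (2011). Polynomial inapproximability of small representations goes back in grammatical inference to Pitt and Warmuth (1993). Gruber and Holzer (2007) treat nondeterministic automata for finite languages.

We borrow three techniques. Lexicographic graph products are used as in the work of Chalermsook et al. (2014) on biclique covers. The lower bound on grammar size is a balanced constituent argument of the kind given by Filmus (2011). The weak learner uses the codes of Parvaresh and Vardy (2005), with the analysis of Guruswami et al. (2009).

The paper is organised as follows. Section 3 defines the learning models and states the main theorem. Section 4 constructs a class of grammars, and Section 5 gives an efficient weak learner for it. Section 6 proves both directions of the main theorem. Section 7 treats unrestricted classes and query learning. Three technical lemmas are proved in an appendix.

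## 2 Notation

All languages are nonempty subsets of $\Sigma^+$, for a fixed finite alphabet $\Sigma$. Our constructions use $\Sigma=\{0,1,a,b,\#\}$. We write $\preceq$ for the order on strings that compares lengths first and breaks ties lexicographically. For a finite set $D$ of strings, $|D|$ is its cardinality and $\|D\|=\sum_{w\in D}|w|$.

### 2.1 Context-free grammars

Our context-free grammars (CFGs) have no empty productions. If $G$ has nonterminals $V$ and productions $P$, then
$$\|G\|=|V|+\sum_{N\to\alpha\in P}|\alpha|.$$
Target grammars are trim: every nonterminal occurs in some derivation of a sentence. The thickness $t(G)$ is the maximum, over the nonterminals, of the length of a shortest yield. We put $\mathrm{sz}(G)=\|G\|+t(G)$.

Two grammars are *isomorphic* if they differ only in the names of their nonterminals. They are *structurally equivalent* if they generate the same trees once the nonterminal labels are erased. Structural equivalence is decidable (Paull and Unger, 1968). The *list grammar* of a finite set $D$ has one production $S\to w$ for each $w\in D$.

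A class $\mathcal G$ of grammars is *effective* if membership in $\mathcal G$ is decidable in polynomial time. It may contain many grammars for one language.

### 2.2 Graphs

Graphs are finite, undirected and loopless. We write $\chi$ for the chromatic number. The fractional chromatic number $\chi_f$ is the largest number for which some probability distribution on the vertices gives every independent set mass at most $1/\chi_f$. We use two published results.

**Fact 1** (Lovász, 1975). *A graph with $n$ vertices satisfies $\chi\le(1+\ln n)\chi_f$.*

**Fact 2** (Zuckerman, 2007). *For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $m$-vertex graph within a factor $m^{1-\varepsilon}$.*

## 3 Learning models

A *learner* is a total computable function from finite sequences of strings to CFGs. It is *polynomial* if it runs in time polynomial in the total length of its input.

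**Definition 1.** A finite nonempty set $C\subseteq L$ is *weakly characteristic* for $L$ and a learner $A$ if $A$ outputs a grammar for $L$ on every finite sequence of strings of $L$ that includes all of $C$. It is *strongly characteristic* if, in addition, all these outputs are isomorphic.

**Definition 2.** A polynomial learner is an *efficient weak learner* for $\mathcal G$ if there is a polynomial $p$ such that, for each $G\in\mathcal G$, the language $\mathcal L(G)$ has a weakly characteristic set $C$ with $\|C\|\le p(\mathrm{sz}(G))$. An *efficient strong learner* is defined in the same way, with strongly characteristic sets.

The weak notion is identification from polynomial time and data (de la Higuera, 1997), with the usual allowance for thickness.

Two strongly characteristic sets for $L$ lead to isomorphic grammars, as we see by presenting their union. We call this grammar the *canonical grammar* $G_A(L)$. It can be any CFG and need not belong to $\mathcal G$.

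Clark (2013) measures the sample against the canonical grammar. If canonical grammars may be arbitrarily large, that condition alone says little: list grammars satisfy it for every class of finite languages. A learner that satisfies it is efficient in our sense whenever $\mathrm{sz}(G_A(\mathcal L(G)))$ is polynomial in $\mathrm{sz}(G)$. Conversely, Definition 2 forces small canonical grammars.

**Lemma 1.** *If $A$ is an efficient strong learner for $\mathcal G$, then $\|G_A(\mathcal L(G))\|$ is polynomially bounded in $\mathrm{sz}(G)$ for $G\in\mathcal G$.*

*Proof.* On a list of the characteristic set, $A$ writes down the canonical grammar in time polynomial in $\mathrm{sz}(G)$. □

We can now state the main result.

**Theorem 1.** *The following are equivalent.*

1. *Every effective class of CFGs with an efficient weak learner has an efficient strong learner.*
2. $\mathrm P=\mathrm{NP}$.

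Our lower bounds assume only convergence up to isomorphism. The learners that we construct eventually repeat one identical hypothesis. The theorem therefore also holds if identical hypotheses are required in the limit, as in Clark's GOLD and SGOLD models.

## 4 Grammars from graph colourings

We need languages that are easy to list, but whose small grammars are hard to find.

**Definition 3.** A pair $(\Gamma,s)$ is *admissible* if $\Gamma$ is a graph on $[n]=\{0,\dots,n-1\}$, $4\le s\le n$, and the first $1+\lceil\log_2 n\rceil$ vertices form a clique.

The clique gives $\chi_f\ge 1+\ln n$. By Fact 1,
$$\chi\le\chi_f^2. \tag{1}$$

Let $q$ be the least prime with $q\ge n^2s$, so that $q<2n^3$. We write $\langle u\rangle$ for the binary code of a vertex, of length $\lceil\log_2 n\rceil$. We use the same notation for the code of an element of $\mathbb F_q$, of length $\lceil\log_2q\rceil$. Tuples are coded by concatenation. Let $\tau=1^s\#\gamma\#$, where $\gamma$ is the adjacency matrix of $\Gamma$ written as $n^2$ bits.

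**Definition 4.** Tuples $x,y\in[n]^s$ are *compatible* if $x=y$, or if $x_j$ and $y_j$ are nonadjacent at the first coordinate $j$ where they differ. We define
$$L(\Gamma,s)=\{\tau a\langle x\rangle\langle y\rangle \mid x,y\text{ compatible}\}\ \cup\ \{\tau b\langle z\rangle\mid z\in\mathbb F_q^s\}.$$

Every string of this language has length between $n^2$ and $n^3$. For fixed $s$, the whole language can be listed in time polynomial in $n$. We call the strings $\tau a\langle x\rangle\langle x\rangle$ *diagonal*.

### 4.1 Productions

Let $\kappa$ be a proper colouring of $\Gamma$ that uses $k$ colours. The grammar $G(\Gamma,s,\kappa)$ has start symbol $S$, nonterminals $U$ and $F$, and a nonterminal $C_c$ for each colour $c$. Its productions are as follows, with $U$ omitted if it is unreachable.

- $C_{\kappa(u)}\to\langle u\rangle$ and $U\to\langle u\rangle$ for each vertex $u$.
- $S\to\tau bF^s$, and $F\to\langle z\rangle$ for each $z\in\mathbb F_q$.
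- $S\to\tau a\,C_{c_1}\cdots C_{c_s}\,C_{c_1}\cdots C_{c_s}$ for all colours $c_1,\dots,c_s$.
- For $1\le j\le s$, all colours $c_1,\dots,c_{j-1}$, and all distinct nonadjacent vertices $u,v$,
$$S\to\tau a\,C_{c_1}\cdots C_{c_{j-1}}\langle u\rangle U^{s-j}\,C_{c_1}\cdots C_{c_{j-1}}\langle v\rangle U^{s-j}.$$

**Lemma 2.** *$G=G(\Gamma,s,\kappa)$ generates $L(\Gamma,s)$. It satisfies $k^s\le\|G\|\le\mathrm{sz}(G)\le k^sn^{O(1)}$, and it can be constructed in time $k^sn^{O(1)}$.*

*Proof.* The third kind of production generates every diagonal string. The fourth generates every other compatible pair, taking $j$ to be the first difference.

Conversely, suppose the grammar generates a pair $x\ne y$. At the first difference, either the two vertices have the same colour, or they are the vertices $u,v$ of the production. In both cases they are nonadjacent.

The strings beginning with $\tau b$ are clearly correct. There are between $k^s$ and $k^sn^{O(1)}$ productions, each of length at most $n^3$, and the thickness is at most $n^3$. □

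**Example 1.** Ignore admissibility, take $s=1$, and let $\Gamma$ have vertices $0,1,2$ and the single edge $\{0,1\}$. All pairs except $(0,1)$ and $(1,0)$ are compatible. Vertex $2$ can share a category with vertex $0$ or with vertex $1$. The two choices give nonisomorphic grammars for the same language.

Let $\mathcal G_{\rm col}$ be the class of all grammars $G(\Gamma,s,\kappa)$ for admissible pairs, written in a fixed format. This class is effective: we read $\Gamma$, $s$ and $\kappa$ from a given grammar $G$, check that $k^s\le\|G\|$, rebuild the grammar and compare.

### 4.2 Arbitrary grammars

No CFG is more than polynomially smaller than the grammar obtained from an optimal colouring.

**Lemma 3.** *If $(\Gamma,s)$ is admissible and a CFG $H$ generates $L(\Gamma,s)$, then $\|H\|\ge\chi(\Gamma)^{s/8}/n^6$.*

The proof is in the appendix.

## 5 An algorithm for weak learning

Any one example reveals $\Gamma$ and $s$. The learner's difficulty is to write a grammar in time polynomial in its input. With $n^s$ examples it can afford to give each vertex its own colour. With fewer it needs a better colouring, which the sample will supply.

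A single string of the language has too few free bits to name a colouring, so the colouring must be spread over many strings. It must also remain recoverable when other strings are added, as in the teaching model of Goldman and Mathias (1996). This is the problem of list recovery for codes.

Fix an irreducible polynomial $E\in\mathbb F_q[Y]$ of degree $n$, computed deterministically in time polynomial in $n$ and $q$ (Shoup, 1990). Let $K=\mathbb F_q[Y]/(E)$. For $f\in K$ and $0\le j<s$, let $f_j$ be the polynomial of degree less than $n$ that represents $f^{n^j}$. Put
$$W(f)=\{(f_0(z),\dots,f_{s-1}(z))\mid z\in\mathbb F_q\}\subseteq\mathbb F_q^s.$$

**Lemma 4.** *Given $T\subseteq\mathbb F_q^s$ with $|T|<n^s$, we can compute, in time polynomial in $|T|$ and $n$, a list that contains every $f\in K$ with $W(f)\subseteq T$.*

This is a special case of the argument of Guruswami et al. (2009), which we give in the appendix.

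Taking colours from $[n]\subseteq\mathbb F_q$, we represent a colouring $\kappa$ by $f_\kappa=\sum_u\kappa(u)Y^u\in K$.

**Algorithm 1**

```
Data: a finite nonempty set of strings D
Result: a CFG, or failure
read an admissible pair (Γ, s) from the first string of D, or fail;
if |D| ≥ n^s then
    return G(Γ, s, κ) with κ(u) = u;
T := { z | τ b <z> ∈ D };
for each f in the list that Lemma 4 gives for T do
    if f = f_κ for a proper colouring κ with k colours and k^s ≤ |D| then
        return G(Γ, s, κ);
fail
```

The learner $A_{\rm col}$ runs Algorithm 1 on the successive prefixes of its input and outputs the first grammar returned. If every run fails, it outputs the list grammar of the data.

**Proposition 1.** *$A_{\rm col}$ is an efficient weak learner for the class of all trim CFGs that generate a language $L(\Gamma,s)$, and in particular for $\mathcal G_{\rm col}$.*

*Proof.* The running time is polynomial by Lemmas 2 and 4, because a grammar is built only when $k^s\le|D|$. On data from $L(\Gamma,s)$, every grammar returned by Algorithm 1 is correct, and the learner keeps it from then on.

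Let $\kappa$ be an optimal colouring. Let $C$ consist of $\chi^s$ diagonal strings and the strings $\tau b\langle z\rangle$ for $z\in W(f_\kappa)$. Suppose $C\subseteq D\subseteq L(\Gamma,s)$. If $|D|\ge n^s$, the algorithm succeeds at once. Otherwise $|T|<n^s$, the list contains $f_\kappa$, and $\chi^s\le|D|$, so it succeeds in the loop. Thus $C$ is weakly characteristic.

We have $\|C\|\le(q+\chi^s)n^3$. Any trim CFG $H$ for the language has $t(H)\ge n^2$, and Lemma 3 gives $\chi^s\le(n^6\|H\|)^8$. Hence $\|C\|$ is polynomial in $\mathrm{sz}(H)$. □

## 6 Analysis

### 6.1 Strong learning is hard

A strong learner may use coded samples too. We cannot know which sample it expects, but we can give it the entire language.

**Proposition 2.** *If $\mathcal G_{\rm col}$ has an efficient strong learner, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $A$ be such a learner. Apply Lemmas 1 and 2 to an optimal colouring. This gives an integer $c\ge1$ such that, for all admissible pairs,
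$$\|G_A(L(\Gamma,s))\|\le\big(n\,\chi(\Gamma)^s\big)^c. \tag{2}$$
The constant $c$ does not depend on $s$. We may therefore fix
$$s=32(c+6),\qquad\varepsilon=\frac1{32c}.$$

Let $\Gamma_0$ be a graph with $m$ vertices and chromatic number $\chi_0$. We may assume that $m$ is large. Form $\Gamma$ on $n=2m$ vertices by adding a disjoint clique on $1+\lceil\log_2n\rceil$ vertices, numbered first, together with isolated vertices. Then $(\Gamma,s)$ is admissible and
$$\chi_0\le\chi(\Gamma)\le(2+\log_2n)\chi_0.$$

List all of $L(\Gamma,s)$ and run $A$ on the list, obtaining $H$. This takes polynomial time, since $s$ is fixed. The list includes a strongly characteristic set, so $H$ is isomorphic to the canonical grammar. Compute
$$e=\big\lfloor(n^6\|H\|)^{8/s}\big\rfloor.$$
Lemma 3 gives $e\ge\chi(\Gamma)\ge\chi_0$. By (2), for large $m$,
$$e\le\chi(\Gamma)^{8c}n^{1/4}\le\chi_0^{8c}m^{1/2}.$$

We output $\min(e,m)$, which is at least $\chi_0$. If $\chi_0\le m^\varepsilon$, the output is at most $m^{3/4}\le m^{1-\varepsilon}\chi_0$. Otherwise it is at most $m\le m^{1-\varepsilon}\chi_0$. We have approximated the chromatic number within $m^{1-\varepsilon}$ in polynomial time, and Fact 2 applies. □

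The proof also covers strong learners that ask membership queries, since the reduction can answer them.

### 6.2 The converse

For effective classes, a small sample always contains enough information for strong learning. Only the computation is in question.

**Proposition 3.** *Suppose an effective class $\mathcal G$ has an efficient weak learner $A$. Then it has a learner $B$ with strongly characteristic sets of polynomial size. The learner $B$ runs in polynomial space, and can be implemented in polynomial time if $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $p$ be the polynomial for $A$. For each $G\in\mathcal G$, fix a weakly characteristic set $C_G$ with $\|C_G\|\le p(\mathrm{sz}(G))$. Order the grammars by $\mathrm{sz}$, breaking ties by their encodings.

On a sequence whose set of strings is $D$, let $H$ be the output of $A$. Call $G\in\mathcal G$ *acceptable* if

- $\mathrm{sz}(G)\le\|D\|$,
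- $D\subseteq\mathcal L(G)$, and
- every string of $\mathcal L(G)$ of length at most $p(\mathrm{sz}(G))$ belongs to $\mathcal L(H)$.

The learner $B$ outputs the first acceptable grammar, or the list grammar of $D$ if there is none. Acceptability is in coNP, and the candidates have polynomial size. The first one can therefore be found in polynomial time with a $\Sigma_2^p$ oracle. This proves both resource bounds.

Let $L$ be a target language, let $G_0$ be its first grammar in $\mathcal G$, and put $m=\mathrm{sz}(G_0)$. Suppose $C_{G_0}\subseteq D\subseteq L$, so that $\mathcal L(H)=L$. If $G$ is acceptable, then $C_{G_0}\subseteq\mathcal L(G)$ and $C_G\subseteq L$. On a list of $C_G\cup C_{G_0}$, the output of $A$ must then generate both $L$ and $\mathcal L(G)$. So every acceptable grammar generates $L$. If also $\|D\|\ge m$, then $G_0$ is acceptable and $B$ outputs it.

It remains to enlarge $C_{G_0}$ suitably. There are three cases.

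First, suppose $L$ is finite and $\|L\|<m$. Take $C=L$. No grammar is acceptable, so $B$ outputs the list grammar of $L$.

Second, suppose $\|L\|\ge m$ and every string of $L$ is shorter than $m$. Add strings to $C_{G_0}$ until the total length is at least $m$. The result has size at most $\max(p(m),2m)$.

Finally, suppose $L$ has a string of length at least $m$, and let $w$ be a shortest one. Since $m>t(G_0)$, a parse tree for $w$ has a node whose yield is not a shortest yield of its nonterminal. Take a lowest such node. Each of its children has a yield of length at most $t(G_0)$, so its own yield has length at most $m^2$. Replacing this by a shortest yield gives a shorter string of $L$, whose length must be below $m$. Hence $|w|<m+m^2$, and we take $C=C_{G_0}\cup\{w\}$. □

Theorem 1 follows from Propositions 1, 2 and 3.

## 7 Other classes and other models

### 7.1 Classes that are not effective

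Classes in distributional learning are often defined by a property of the language, which need not be decidable from a grammar. Without effectiveness, Proposition 3 fails completely. The proof combines the recursion theorem with grammars for invalid computations, as used in the succinctness results of Meyer and Fischer (1971).

**Theorem 2.** *There is a class $\mathcal G$ of CFGs, all generating regular languages, with the following properties.*

1. *It has an efficient weak learner whose characteristic sets are singletons and which changes its hypothesis at most once.*
2. *There are no learner and computable function $g$ such that, for every $G\in\mathcal G$, the language $\mathcal L(G)$ has a strongly characteristic set $C$ with $\|C\|\le g(\mathrm{sz}(G))$.*

*Part 2 remains true if isomorphism in Definition 1 is weakened to structural equivalence.*

We need a form of pumping that leaves a given prefix intact. Its proof is in the appendix.

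**Lemma 5.** *From a CFG $H$ we can compute a number $d_H$ with the following property. For every nonempty string $w$ and all sufficiently large $n$, if $wa^n\in\mathcal L(H)$ then $wa^{n-d}\in\mathcal L(H)$ for some $1\le d\le d_H$.*

*Proof of Theorem 2.* We consider deterministic Turing machines, started on a blank tape, with a distinguished state. A machine $M$ *rings* at time $r\ge1$ if it first enters this state at step $r$.

Encode halting computations in binary, with at least one letter per step. By the standard construction (Hartmanis, 1967), we can build in polynomial time a CFG for the set $I_M\subseteq\{0,1\}^+$ of strings that do not encode the halting computation of $M$. Let $\langle M\rangle$ be a binary code for $M$.

Let $G_0(M)$ be the resulting grammar for $\langle M\rangle\#I_M\#a^+$. If $M$ rings at time $r$, let $G_1(M)$ be the grammar for
$$\langle M\rangle\#I_M\#a^+\ \cup\ \langle M\rangle\#\{0,1\}^+\#(a^r)^+.$$
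The strings $\langle M\rangle$ and $a^r$ are written out in full in the productions. We put
$$\mathcal G=\{G_0(M)\mid M\text{ never halts}\}\cup\{G_1(M)\mid M\text{ rings}\}.$$
These languages are regular, since $I_M$ omits at most one string. If $M$ never halts, then $G_0(M)$, and $G_1(M)$ when it is defined, generate
$$K_M=\langle M\rangle\#\{0,1\}^+\#a^+.$$

The weak learner reads $M$ from its first example and runs $M$ for as many steps as its input has letters. It outputs $G_1(M)$ if $M$ has rung, and $G_0(M)$ otherwise. If $M$ never halts, both answers are correct, so $\{\langle M\rangle\#0\#a\}$ is characteristic. For a target $G_1(M)$, the set $\{\langle M\rangle\#0\#a^r\}$ is characteristic. This proves part 1.

For part 2, suppose that $A$ and $g$ exist, with structural equivalence in place of isomorphism. Let $D_\ell$ be the ordered list of the strings of $K_M$ of length at most $\ell$. By the recursion theorem, there is a machine $M$ that knows its own code and acts as follows.

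1. Compute $\ell_0=g(\mathrm{sz}(G_0(M)))$ and $H_0=A(D_{\ell_0})$.
2. Wait for more than $d_{H_0}$ steps, and then ring.
3. Find the ringing time $r$ by self-simulation. Compute $\ell_1=\max(\ell_0,g(\mathrm{sz}(G_1(M))))$ and $H_1=A(D_{\ell_1})$.
4. If $H_0$ and $H_1$ are structurally equivalent, wait for more than $\ell_1$ steps and halt. Otherwise run forever.

Suppose $M$ never halts. Then $G_0(M)\in\mathcal G$, and both lists include a strongly characteristic set for $K_M$. The test in step 4 succeeds, so $M$ halts after all.

Thus $M$ halts, with a computation $z$ longer than $\ell_1$. The language $L=\mathcal L(G_1(M))$ therefore agrees with $K_M$ on strings of length at most $\ell_1$. So $D_{\ell_1}$ consists of strings of $L$ and includes a characteristic set for it. Hence $\mathcal L(H_0)=\mathcal L(H_1)=L$.

Now put $w=\langle M\rangle\#z\#$. For $n\ge1$, the string $wa^n$ belongs to $L$ exactly when $r$ divides $n$. Since $r>d_{H_0}$, this contradicts Lemma 5. □

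### 7.2 Equivalence queries

In the model of Angluin (1987), the learner asks membership queries and equivalence queries. We allow any CFG as an equivalence query. An algorithm is polynomial if, for every teacher, its running time is polynomial in $\mathrm{sz}(G)$ and the length of the longest counterexample received.

Teachers that return least counterexamples were studied by Ibarra and Jiang (1991). Here an arbitrary teacher can be used to simulate one.

**Proposition 4.** *If $\mathcal G$ has a deterministic polynomial query learner, then it has one whose final grammar depends only on the target language.*

*Proof.* Run the given learner to obtain a grammar $G'$ for the target $L$. Then run it again, this time answering each incorrect hypothesis $H$ with its $\preceq$-least counterexample. The second run depends only on $L$.

To find that counterexample, first ask the teacher about $H$, obtaining a counterexample $w$. For any $u\preceq w$, the language
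$$\{v\in\mathcal L(H)\mid v\preceq u\}\ \cup\ \{v\in\mathcal L(G')\mid v\succ u\}$$
equals $L$ exactly when $H$ has no counterexample $v\preceq u$. Comparison with $u$ needs a finite automaton with $O(|u|+1)$ states, so a CFG for this language can be built in polynomial time. Binary search then finds the least counterexample with $O(|w|)$ equivalence queries. It is no longer than $w$, so the total time is polynomial. □

This applies, for example, to the learner for congruential grammars of Clark (2010).

## 8 Discussion

Our results distinguish three situations. With equivalence queries, a canonical grammar costs only a polynomial overhead. With positive data and an effective class, it requires only polynomially more data, but computing it can be NP-hard. For an unrestricted class, the extra data can exceed every computable bound. The second stage of Clark's programme is therefore a separate problem from the first. Solving it efficiently from positive data requires further properties of the class, such as the unique prime factorisation that he uses.

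The results have two limitations. First, the separating classes are built for the purpose, and the weak learner for $\mathcal G_{\rm col}$ relies on a coded sample. They rule out a general conversion of weak learners into strong ones. They do not give a lower bound for any established distributional class, such as the substitutable languages of Clark and Eyraud (2007).

Second, Theorem 1 concerns labelled trees, as does Clark's definition of strong learning. We have not proved NP-hardness for a learner that only has to settle on unlabelled bracketings. For that weaker goal, our separation is the one in Theorem 2, whose class is not effective.

## Appendix

We give here the three proofs that do not involve learners.

**Proof of Lemma 3.** Split the long productions of $H$ so that every right hand side has length at most two. The resulting grammar has at most $\|H\|$ nonterminals.

For each $x\in[n]^s$, fix a parse tree of the diagonal string $\tau a\langle x\rangle\langle x\rangle$. This string has $2s$ blocks that code vertices, belonging to the coordinates $1,\dots,s,1,\dots,s$. Mark the first letter of each block. Starting at the root, repeatedly move to a child with the most marks, and stop at the first node with fewer than $s$ marks. This node has at least $s/2$ marks, so it is labelled by a nonterminal.

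Its span meets at most $s$ consecutive blocks, and so never meets two blocks of the same coordinate. It wholly contains at least $s/2-1\ge s/4$ blocks. Define the *type* of $x$ to be the label of this node together with its span. There are at most $\|H\|n^6$ types.

Fix a type. Let $X$ be the set of tuples of that type, and let $I$ be the set of coordinates of the wholly contained blocks. Suppose that distinct $x,x'\in X$ agree outside $I$. Replace the chosen subtree for $x$ by the one for $x'$. A partly contained block is unchanged, because its coordinate lies outside $I$. We obtain a string $\tau a\langle u\rangle\langle v\rangle$ of the language with $\{u_i,v_i\}=\{x_i,x_i'\}$ for every $i$. Hence $x$ and $x'$ are compatible.

Take a distribution on the vertices that gives each independent set mass at most $1/\chi_f$, and draw the coordinates of $x$ independently from it. Reveal the coordinates outside $I$ first, and then those in $I$ in increasing order. At each step in $I$, the values that still allow completion to a member of $X$ form an independent set, by the previous paragraph. Using (1), we get
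$$\Pr[x\in X]\le\chi_f^{-|I|}\le\chi_f^{-s/4}\le\chi^{-s/8}.$$
Summing over the types gives $1\le\|H\|n^6\chi^{-s/8}$. □

**Proof of Lemma 4.** For $0\le i\le|T|$, write $i=\sum_{j<s}i_jn^j$ in base $n$. This is possible because $|T|<n^s$. By linear algebra, find coefficients $c_i\in\mathbb F_q$, not all zero, such that
$$Q(Z_0,\dots,Z_{s-1})=\sum_{i=0}^{|T|}c_i\prod_{j<s}Z_j^{i_j}$$
vanishes on $T$. There are $|T|+1$ unknowns and only $|T|$ homogeneous equations.

Suppose $W(f)\subseteq T$. The polynomial $Q(f_0(Y),\dots,f_{s-1}(Y))$ vanishes at every element of $\mathbb F_q$. Its degree is at most $s(n-1)^2<q$, so it is the zero polynomial. Reducing modulo $E$ gives
$$\sum_{i=0}^{|T|}c_if^i=0\quad\text{in }K.$$
Thus $f$ is a root of a known nonzero polynomial of degree at most $|T|$. Its roots in $K$ can be found deterministically in time polynomial in $|T|$, $n$ and the characteristic $q$ (Berlekamp, 1970). Since $q<2n^3$, this proves the lemma. □

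**Proof of Lemma 5.** Convert $H$ to Chomsky normal form, with $k$ nonterminals, and put $d_H=k2^k$. In a parse tree for $wa^n$, consider the path from the root to the last letter of $w$. The subtrees hanging to the right of this path together yield $a^n$.

If one of them has a yield longer than $2^k$, the ordinary pumping argument inside that subtree deletes between $1$ and $2^k$ letters.

Otherwise, at least $n/2^k$ nodes on the path have a subtree hanging to the right, while fewer than $|w|$ have one hanging to the left. For large $n$ there are therefore $k+1$ consecutive nodes of the first kind. Two of them have the same label. Cutting out the part of the tree between these two deletes between $1$ and $k2^k$ letters, all from $a^n$. □
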